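\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\title{Exact Calibration and Sharp Power Benchmarks in the\\
Diagonal Behrens--Fisher Problem with Fixed Group Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two small groups are often compared on thousands of variables, each
with two unknown variances. We determine the power attainable by
shift-invariant tests for Gaussian data with diagonal covariance
matrices, fixed group sizes $n_1,n_2\ge2$ and dimension $p\to\infty$.
We construct a randomized test whose null rejection probability is
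exactly $\alpha$ in every dimension and for all variances. Against
diffuse signals it attains the limiting local maximin power,
simultaneously for every compactly supported limiting distribution of
the variance pairs. This benchmark always exceeds that of the paired
experiment, which has a closed form in terms of a Fisher information.
We also solve the maximin problem in which both the variances and the
allocation of the signal are arbitrary. If the smaller group has
$n\ge6$ observations, the efficiency relative to known variances is
exactly $(n-5)/(n-2)$. Otherwise it is zero: the critical squared
Mahalanobis distance has order $\sqrt{p\log p}$ for $n=5$ and
$p^{2/(n-1)}$ for $n\le4$.
\end{abstract}

\section{Introduction}

Designed expression experiments often measure thousands of genes on
only a few replicates per condition \citep{smyth2004}. A first question
is whether two conditions differ at all over a given gene set. Each gene
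has its own variance under each condition, and a few replicates cannot
estimate these variances accurately. Adding a gene therefore supplies
both more evidence and two more nuisance parameters.

With known variances, the chi-square test would be the standard of
comparison. How much of its power can any test retain when the variances
are unknown and the groups stay small? \citet{wang2026} gives exact
calibrations and likelihood-ratio benchmarks for the diagonal Gaussian
model, after pairing the observations and removing the coordinate
scales by invariance. That paper leaves open the small-sample cost of
estimating the covariance shape and adaptation to an unknown signal
allocation. Its benchmarks also exclude tests that use the unpaired
samples. We find sharp benchmarks for all three questions in the limit
of many coordinates.

Existing high-dimensional tests treat the variances in different ways.
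\citet{bai1996} and \citet{chen2010} leave the coordinates unweighted,
and \citet{li2023} calibrates such a statistic at fixed sample sizes.
\citet{srivastava2008}, \citet{feng2015} and \citet{hu2019} standardize
each coordinate. These papers analyze specified statistics and do not
bound the power of all competitors. Minimax detection theory supplies
such bounds when the variance profile is known
\citep{ingster2003,laurent2012,chhor2024}.

A single coordinate already presents the Behrens--Fisher problem.
\citet{bartlett1936} and \citet{scheffe1943} obtain exact tests by
pairing, which discards part of the residual information. The null
model has no complete sufficient statistic, so conditioning does not
identify an optimal test. \citet{wijsman1958} generates similar tests
by a differential operator, and \citet{linnik1968} shows the
obstructions to regular nonrandomized solutions.

With many coordinates the problem has the incidental parameters of
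\citet{neyman1948}. Efficient procedures for such models are well
understood when the nuisance parameter has a complete sufficient
statistic \citep{lindsay1983,bickel1986,vaart1996}, and
\citet{choi1996} give the general semiparametric theory of optimal
tests. \citet{bonhomme2012} builds moment restrictions free of the
incidental parameters by projection. For the Behrens--Fisher model,
one must show that scores usable in an exact test exhaust the
information left by the nuisance parameters.

Our main contribution is a single exactly similar test that reaches
the diffuse-signal benchmark at every compactly supported variance
distribution (Theorems~\ref{thm:level} and~\ref{thm:main}). It learns
its score from a vanishing fraction of the coordinates and never splits
the observations. The key step is a density theorem for Wijsman's scores
(Theorem~\ref{thm:density}). It makes the benchmark binding for all
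shift-invariant tests, including tests that are not similar.
Proposition~\ref{prop:values} shows that pairing and scale invariance
each lose power at every such distribution.

Our second result gives the worst-case power over all signal
allocations and all diagonal covariances (Theorem~\ref{thm:minimax}).
Six observations in each group are necessary and sufficient for the
known-variance rate. From five observations onward we obtain the exact
constant, using a prior whose likelihood ratio is linear in each
squared $t$ statistic.

Section~\ref{sec:model} gives the model and the efficient score.
Section~\ref{sec:cal} constructs the test. Section~\ref{sec:power}
presents the benchmarks, and Section~\ref{sec:disc} discusses their
scope. Proofs are in the appendices.

\section{Model and efficient scores}\label{sec:model}

Group $i=1,2$ consists of $n_i\ge2$ independent
$N_p(\mu_i,\Sigma_i)$ observations. The groups are independent and
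$\Sigma_1,\Sigma_2$ are unknown positive diagonal matrices. We test
$\delta=\mu_1-\mu_2=0$ at a fixed level $0<\alpha<1$, and write
$z_\alpha=\Phi^{-1}(1-\alpha)$. Tests may be randomized. Throughout,
they are unchanged when one vector is added to all observations.
A test is \emph{similar} if its null rejection probability equals
$\alpha$ for all variances.

For coordinate $j$, let $D_j$ be the difference of sample means and put
\[
 \tau_{ij}=(\Sigma_i)_{jj}/n_i,\qquad
 \tau_{0j}=\tau_{1j}+\tau_{2j},\qquad
 \theta_j=\delta_j/\sqrt{\tau_{0j}}.
\]
Thus $\|\theta\|^2$ is the squared Mahalanobis distance. Let
$V_{0j}=D_j^2$, and let $V_{ij}$ be the unbiased sample variance of
group $i$ divided by $n_i$. By sufficiency, tests may be taken to
depend on $(D_j,V_{1j},V_{2j})_{j\le p}$. We drop $j$ when discussing
one coordinate. With $k_0=1$ and $k_i=n_i-1$, the variables
$V_i\sim\tau_i\chi^2_{k_i}/k_i$ are independent under the null.

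Put $k=\min(k_1,k_2)$. Take $k$ orthonormal residual contrasts
$e_{i1},\dots,e_{ik}$ from each group and set
\[
 \widetilde V=\frac1k\sum_{l=1}^k
 \Big(\frac{e_{1l}}{\sqrt{n_1}}+\frac{e_{2l}}{\sqrt{n_2}}\Big)^2
 \sim\tau_0\chi_k^2/k,\qquad T=D/\sqrt{\widetilde V}.
\]
The \emph{paired experiment} retains only $(D,\widetilde V)$ in each
coordinate. For $n_1=n_2$ it is the experiment of paired differences,
and $T$ is the paired $t$ statistic.

We treat both experiments together. Let $r=2$ in the unpaired
experiment. In the paired experiment let $r=1$, and read
$(\widetilde V,k,\tau_0)$ for $(V_1,k_1,\tau_1)$. The nuisance parameter
is $\tau=(\tau_1,\dots,\tau_r)$, and $V=(V_0,\dots,V_r)$ has null density
\[
 f_\tau(v)\propto w(v)e^{-\lambda\cdot v},\qquad
 w(v)=\prod_{i=0}^rv_i^{k_i/2-1},\qquad \lambda_i=\frac{k_i}{2\tau_i}.
\]
The constraint $\tau_0=\tau_1+\dots+\tau_r$ reads $P(\lambda)=0$, where
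\begin{equation}\label{eq:P}
 P(\lambda)=\lambda_1\lambda_2-\lambda_0(k_1\lambda_2+k_2\lambda_1)
 \quad(r=2),\qquad P(\lambda)=\lambda_1-k\lambda_0\quad(r=1).
\end{equation}
For a distribution $G$ of $\tau$, put $f_G=\int f_\tau\,dG$. The symbols
$\E_\tau$ and $\E_G$ denote null expectations, the latter over
$(\tau,V)$, and $\|\psi\|_G^2=\E_G\psi^2$.

\subsection{Unbiased scores and the efficiency of a variance distribution}

Call $\psi(V)$ \emph{unbiased} if $\E_\tau\psi=0$ for every $\tau$.
Following \citet{wijsman1958}, define
\[
 \D=\{P(\partial)g/w:\ g\in C_c^\infty((0,\infty)^{r+1})\}.
\]
Integration by parts shows that these smooth bounded functions are
unbiased. The normalized score for $\theta^2$ at zero is
$S=(V_0/\tau_0-1)/\sqrt2$. Gaussian integration by parts gives
$\E_\tau(S\psi)=\sqrt2\,\E_\tau(V_0\partial_0\psi)$ for $\psi\in\D$.
We define
\begin{equation}\label{eq:e}
 e(G)=\sup_{\psi\in\D}\{2\E_G(S\psi)-\E_G\psi^2\}
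 =\sup_{\psi\in\D}\E_G\{2\sqrt2\,V_0\partial_0\psi-\psi^2\}.
\end{equation}
The first expression is the squared norm of the projection of $S$ on
the closure of $\D$. The second involves only observable quantities.

\begin{theorem}[Density of the differential scores]\label{thm:density}
Let $G$ have compact support in $(0,\infty)^r$. There is a compact box
$K\subset(0,\infty)^r$, containing this support in its interior, with
the following property. Let $H$ be uniform on $K$. If
$\E_H\psi^2<\infty$ and $\E_\tau\psi=0$ for $H$-almost every $\tau$,
then $\psi$ lies in the closure of $\D$ in $L^2(f_G)$.
\end{theorem}

In particular, the closure contains every unbiased function of at most
linear growth. Taking $\psi=V_0-V_1-\dots-V_r$ shows that $e(G)>0$.
The proof divides a Laplace transform by $P$, in the manner of
\citet{malgrange1956}, and controls the result near the boundary of the
orthant.

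\section{Finite-sample calibration}\label{sec:cal}

A sum of unbiased scores has null mean zero, but its distribution
depends on the variances. We convert the sum into a martingale with
values in $[0,1]$, whose expectation is known exactly. The conversion
follows the heat-equation argument of \citet{shafer2001}. The score is
chosen by a criterion of the score-matching type \citep{hyvarinen2005}.

Fix a sequence $\psi_1=0,\psi_2,\dots$ that is dense in $\D$ for the
supremum norm. Put
\[
 \varepsilon=1/\log(p+2),\qquad m=\lfloor\sqrt p\rfloor,\qquad p'=p-m.
\]
Let $\D_p$ contain those $\psi_l$ with $l\le1/\varepsilon$ for which
$|\psi_l|$ and $|v_0\partial_0\psi_l|$ are bounded by $1/\varepsilon$.
For $s\le1$ define
\[
 u(s,x)=\Phi\Big(\frac{x-z_\alpha\sqrt{1+\varepsilon}}
 {\sqrt{1+\varepsilon-s}}\Big),\qquad\text{so that }u(0,0)=\alpha .
\]
The test $\varphi_p^*$ is the constant $\alpha$ if $p=1$. Otherwise it is
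computed as follows, with $V^{(j)}$ denoting the vector $V$ of
coordinate $j$.
\begin{enumerate}
\item Draw $m$ pilot coordinates uniformly without replacement. Let
$\widehat\psi\in\D_p$ maximize the pilot average of
$2\sqrt2\,V_0\partial_0\psi-\psi^2$. Let $\widehat\sigma^2$ be
$\varepsilon$ plus the pilot average of $\widehat\psi^{\,2}$.
\item Number the other coordinates $1,\dots,p'$. With $W_0=s_0=0$, put
\[
 \Delta_j=\frac{\widehat\psi(V^{(j)})}{\widehat\sigma\sqrt{p'}},\qquad
 W_j=\sum_{i\le j}\Delta_i,\qquad s_j=\sum_{i\le j}\Delta_i^2 .
\]
Then $|\Delta_j|\le d:=\varepsilon^{-3/2}/\sqrt{p'}$.
\item Set $M_0=\alpha$ and $M_j=M_{j-1}+c_j\Delta_j$. Take
$c_j=(1-\varepsilon)\partial_xu(s_{j-1},W_{j-1})$ if $s_{j-1}\le1$ and
this value satisfies $c_jd\le\min(M_{j-1},1-M_{j-1})$. Otherwise take
$c_j=0$.
\item Reject with probability $M_{p'}$.
\end{enumerate}

\begin{theorem}[Exact level]\label{thm:level}
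For every $p$, all $n_1,n_2\ge2$ and all positive diagonal
$\Sigma_1,\Sigma_2$, the null rejection probability of $\varphi_p^*$
equals $\alpha$.
\end{theorem}

The level does not depend on the quality of the pilot estimates, and
no reference simulation is needed. The procedure takes neither the
variance distribution nor the signal strength as an input.

\section{Power and efficiency}\label{sec:power}

\subsection{An attainable benchmark for diffuse signals}

For $h>0$, the \emph{diffuse alternative} is
\begin{equation}\label{eq:diffuse}
 \theta_j=h^{1/2}(2/p)^{1/4}\xi_j,
\end{equation}
where the $\xi_j$ are independent copies of a fixed bounded symmetric
variable with variance one. Power is averaged over $\xi$. If
$\xi_j=\pm1$, the power of $\varphi_p^*$ is the same for every sign
pattern. With known variances, the best limiting power is
$\Phi(h-z_\alpha)$. We call $e$ the \emph{efficiency} of a limiting
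power $\Phi(h\sqrt e-z_\alpha)$.

A variance array assigns a vector $\tau$ to each of the $p$ coordinates,
for every $p$. It has \emph{limit} $G$ if its empirical distribution
converges weakly to $G$.

\begin{theorem}[Simultaneous attainment of the benchmark]\label{thm:main}
Fix $n_1,n_2\ge2$, $h>0$ and a distribution $G$ with compact support in
$(0,\infty)^r$. Let $K$ be as in Theorem~\ref{thm:density}, and put
\[
 \beta(G,h)=\Phi\{h\sqrt{e(G)}-z_\alpha\}.
\]
The following hold against \eqref{eq:diffuse} as $p\to\infty$, in either
experiment.
\begin{enumerate}
\item[(a)] Along every variance array with limit $G$, the power of
$\varphi_p^*$ is at least $\beta(G,h)-o(1)$.
\item[(b)] Let $\varphi_p$ be any tests with null rejection probability
at most $\alpha+o(1)$, uniformly over variance arrays in $K$. Along some
array in $K$ with limit $G$, their power is at most $\beta(G,h)+o(1)$.
\item[(c)] Let $\varphi_p$ be any similar tests. If the variance vectors
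are drawn independently from $G$, their power is at most
$\beta(G,h)+o(1)$.
\end{enumerate}
\end{theorem}

The competitors in (b) and (c) may be designed with knowledge of $G$,
$h$ and the law of $\xi$. Parts (a) and (b) identify $\beta(G,h)$ as the
local maximin power. Parts (a) and (c) show that, for independently
drawn variances, $\varphi_p^*$ is asymptotically most powerful among
similar tests at every such $G$ and every $h$.

\subsection{The costs of pairing and scale invariance}

Let $G$ now be a distribution of the unpaired variances
$(\tau_1,\tau_2)$. Write $e^\circ(G)$ for the value of \eqref{eq:e} in the
paired experiment, at the induced law of $\tau_0$. Let $J(G)$ be the
Fisher information for location of the null density of
$\log(V_0+k\widetilde V)$, with $\tau$ drawn from $G$.

\begin{proposition}[Values of the benchmark]\label{prop:values}
For every $G$ with compact support in $(0,\infty)^2$,
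\begin{equation}\label{eq:chain}
 \frac{k}{k+3}<e^\circ(G)=\frac{k}{k+3}
 \Big\{1+\frac{4J(G)}{(k+1)^2}\Big\}<e(G)
 \le\int\frac{\tau_0^2\,dG}{\tau_0^2+\tau_1^2/k_1+\tau_2^2/k_2}.
\end{equation}
If $G$ is a point mass, then $e^\circ(G)=k/(k+1)$ and the last inequality
is an equality. The best efficiency against \eqref{eq:diffuse} among
level-$\alpha$ tests based on $T_1,\dots,T_p$ is $k/(k+3)$.
\end{proposition}

The last value is attained by summing $T_j^2/(k+T_j^2)$. This is the
bounded quadratic of \citet{monti1976} and \citet{wang2026}.
Thus $\varphi_p^*$ improves on every scale-invariant paired test at
every compactly supported $G$, while keeping an exact level. At a point
mass the efficient score is proportional to $V_0-V_1-V_2$, the summand
of the statistic of \citet{chen2010}. The formula for $e^\circ$ applies
the conditional-score principle of \citet{lindsay1983}; the unpaired
benchmark requires Theorem~\ref{thm:density}.

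\begin{table}[ht]
\centering
\caption{Best efficiencies for $n_1=n_2=n$. The two middle columns take
all $2p$ variances to be equal under the alternative. The tests remain
valid for all variances.}
\smallskip
\begin{tabular}{ccccc}
\toprule
&\multicolumn{3}{c}{Diffuse signal}&Worst allocation\\
\cmidrule(lr){2-4}
$n$&Paired, invariant&Paired&Unpaired&and variances\\
\midrule
2&1/4&1/2&2/3&0\\
3&2/5&2/3&4/5&0\\
6&5/8&5/6&10/11&1/4\\
11&10/13&10/11&20/21&2/3\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A benchmark for unknown signal allocation}

We next take the worst case over all variances. Pairing then loses
nothing, in any dimension.

\begin{proposition}[Finite-sample maximin reduction]\label{prop:reduce}
Let $\Theta\subset\mathbb R^p$ be nonempty. For every level-$\alpha$ test
there is a level-$\alpha$ test based on $T_1,\dots,T_p$ whose worst power,
over $\theta\in\Theta$ and all positive diagonal covariances, is at
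least as large.
\end{proposition}

Hence the ideally calibrated invariant benchmarks of \citet{wang2026}
are also maximin among unpaired tests. Let $\beta_p^*(\Lambda)$ be the
maximin power at level $\alpha$ for
$\Theta=\{\theta:\|\theta\|^2\ge\Lambda\}$. This class contains sparse,
diffuse and mixed signals. Define
\[
 b_p=\sqrt{\frac{2(k-1)}{k-4}\,p}\quad(k\ge5),\qquad
 b_p=\sqrt{\tfrac32\,p\log p}\quad(k=4),\qquad
 b_p=p^{2/k}\quad(k\le3).
\]

\begin{theorem}[Maximin power over all allocations]\label{thm:minimax}
Fix $n_1,n_2\ge2$ and $k=\min(n_1,n_2)-1$, and let $p\to\infty$.
\begin{enumerate}
\item[(a)] If $k\ge4$, then $\beta_p^*(hb_p)\to\Phi(h-z_\alpha)$ for every
$h>0$. One sequence of tests attains this limit for all $h$. It rejects
for large $\sum_jT_j^2$ or, at a vanishing level, for large $\max_jT_j^2$.
\item[(b)] If $k\le3$, then $\beta_p^*(\Lambda_p)\to\alpha$ when
$\Lambda_p/b_p\to0$, and $\beta_p^*(\Lambda_p)\to1$ when
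$\Lambda_p/b_p\to\infty$.
\end{enumerate}
\end{theorem}

Known variances give $\Phi(h-z_\alpha)$ at $\Lambda=h\sqrt{2p}$. The
efficiency is therefore $(k-4)/(k-1)$ for $k\ge5$, and zero for $k\le4$.
The optimal rule combines the diagonal statistic of
\citet{srivastava2008} with a screening component of the kind used by
\citet{fan2015}. The least favourable signal is not diffuse. For
$k\ge5$ it occupies a number of coordinates of order $\sqrt p$, with
heavy-tailed amplitudes.

\section{Discussion}\label{sec:disc}

The cost of unknown variances depends on what is known about the
signal. For diffuse signals, two observations per group already give
efficiency above one quarter. Further power comes from comparing
variances across coordinates and from keeping both sets of residuals.
For an arbitrary allocation and arbitrary variances, the smaller group
alone determines the benchmark.

The two benchmarks are attained by different tests. The lower bounds in
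Theorem~\ref{thm:minimax} allow unbounded variance ratios, whereas
Theorem~\ref{thm:main} concerns compactly supported limits. We have not
determined the maximin power over all allocations at a specified $G$.

The level guarantees and Proposition~\ref{prop:reduce} hold in every
dimension. The power values are limits as $p\to\infty$, and we give no
rate of convergence. The tuning sequences in Section~\ref{sec:cal} were
chosen for the proof and have not been assessed numerically. All
results use normality and independence across coordinates.

\appendix

\section{Proof of the density theorem}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Write $|v|=v_0+\dots+v_r$, and extend functions on the orthant by zero.
Choose $a>0$ such that $\lambda_i\ge3a$ for all $0\le i\le r$ on the
support of $G$. Choose $K$ to contain this support in its interior, and
also to contain an open set on which every $\lambda_i\le a$. Then, for
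positive constants $c,C$,
\begin{equation}\label{eq:weights}
 f_G\le Cwe^{-3a|v|},\qquad f_H\ge cwe^{-a|v|}.
\end{equation}

\emph{Step 1: divide the Laplace transform.}
By \eqref{eq:weights}, $\int\psi^2we^{-a|v|}\,dv<\infty$.
Cauchy--Schwarz shows that
\[
 F(\lambda)=\int\psi(v)w(v)e^{-\lambda\cdot v}\,dv
\]
is holomorphic on $\Omega=\{\operatorname{Re}\lambda_i>a/2\text{ for all }i\}$,
and bounded where all $\operatorname{Re}\lambda_i\ge3a/4$.
In the coordinates $\tau_i=k_i/(2\lambda_i)$, the set $\Omega$ is a
product of discs. The zero set of $P$ in $\Omega$ is its intersection
with the hyperplane $\tau_0=\tau_1+\dots+\tau_r$. This set is convex and
is parametrized by $(\tau_1,\dots,\tau_r)$. By hypothesis and
continuity, $F$ vanishes on a real open subset of it, near the support
of $G$. Hence $F$ vanishes on the whole zero set.

By \eqref{eq:P}, $P=-A\,(\lambda_0-\lambda_0^*)$, where $A$ and
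$\lambda_0^*$ depend only on $\lambda_1,\dots,\lambda_r$. Here
$A=k_1\lambda_2+k_2\lambda_1$ or $A=k$, so $|A|$ is bounded away from
zero on $\Omega$. Thus $Q=F/P$ is holomorphic on $\Omega$. Suppose all
$\operatorname{Re}\lambda_i\ge a$. One of the circles with centre
$\lambda_0$ and radius $a/12$ or $a/4$ stays at distance at least $a/12$
from $\lambda_0^*$. The maximum principle on that circle shows that $Q$
is bounded on $\{\operatorname{Re}\lambda_i\ge a\text{ for all }i\}$.

\emph{Step 2: construct a smooth potential.}
Let $\varrho$ be a smooth probability density with compact support in
$(1,2)$, and put $\varrho_\eta(v)=\prod_i\eta^{-1}\varrho(v_i/\eta)$.
On the last region, its Laplace transform satisfies
\[
 |\widehat\varrho_\eta(\lambda)|\le C_{\eta,l}(1+\|\lambda\|)^{-l}
 \exp\Big(-\eta\sum_i\operatorname{Re}\lambda_i\Big)
 \quad\text{for every }l.
\]
Let $g_\eta$ be the inverse Laplace transform of
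$Q\widehat\varrho_\eta$, taken along $\operatorname{Re}\lambda_i=a$.
It is smooth, and each derivative is $O(e^{a|v|})$. Moving the $i$th
contour to the right shows that $g_\eta(v)=0$ if $v_i<\eta$. Fourier
inversion gives
\[
 P(\partial)g_\eta=(\psi w)*\varrho_\eta .
\]
Let $\chi\in C_c^\infty(\mathbb R^{r+1})$ equal one near the origin.
Then $w^{-1}P(\partial)\{\chi(\cdot/L)g_\eta\}\in\D$. As $L\to\infty$,
these functions converge pointwise to
$\psi^{(\eta)}=\{(\psi w)*\varrho_\eta\}/w$. They are bounded by
$Ce^{a|v|}/w$ and supported where all $v_i\ge\eta$. On that set $1/w$
grows at most polynomially. By \eqref{eq:weights} and dominated
convergence, $\psi^{(\eta)}$ lies in the closure of $\D$.

\emph{Step 3: remove the smoothing.}
We claim that $w*\varrho_\eta\le Cw$, uniformly in $\eta$. It suffices
to check each factor. For $k_i\ge2$, the factor $x^{k_i/2-1}$ is
nondecreasing, so the bound holds with constant one. For $k_i=1$ and
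$x\ge4\eta$, the convolution averages $y^{-1/2}$ over $y\ge x/2$. For
$x<4\eta$, it is at most
$2\|\varrho\|_\infty\sqrt x/\eta\le8\|\varrho\|_\infty x^{-1/2}$.

Cauchy--Schwarz now gives
$\{(\psi w)*\varrho_\eta\}^2\le Cw\,\{(\psi^2w)*\varrho_\eta\}$.
Since $\varrho_\eta$ is supported in the orthant,
\[
 \int(\psi^{(\eta)})^2we^{-3a|v|}\,dv
 \le C\int\{(\psi^2w)*\varrho_\eta\}e^{-3a|v|}\,dv
 \le C\int\psi^2we^{-3a|v|}\,dv .
\]
The maps $\psi\mapsto\psi^{(\eta)}$ are therefore uniformly bounded on
$L^2(we^{-3a|v|})$. As $\eta\to0$, they converge to the identity on
continuous functions with compact support in the open orthant. Such
functions are dense, so the convergence holds for every $\psi$ in this
space. By \eqref{eq:weights}, $\psi^{(\eta)}\to\psi$ in $L^2(f_G)$.
\end{proof}

\section{Proofs for calibration and the diffuse benchmark}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
The rule for $c_j$ and the bound $|\Delta_j|\le d$ keep $M_j$ in $[0,1]$.
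Condition on the pilot set and its data. Under the null, the $\Delta_j$
are independent with mean zero, because $\widehat\psi$ is unbiased.
Each $c_j$ depends only on earlier increments. Thus $M_j$ is a
martingale and $\E M_{p'}=\alpha$.
\end{proof}

Under the null and under \eqref{eq:diffuse}, the signs of the $D_j$ are
fair coins independent of the $V^{(j)}$. We may therefore regard every
test as a function of $V^{(1)},\dots,V^{(p)}$. Given $\tau$, put
$Z^2=V_0/\tau_0$. The Hermite expansion of the density ratio of $V$ is
\begin{equation}\label{eq:expand}
 \E_\xi\{e^{-\theta^2/2}\cosh(\theta Z)\}=1+\frac{hS}{\sqrt p}+\rho_p,
 \qquad \E_\tau\rho_p=0,\quad \E_\tau\rho_p^2\le Cp^{-2},
\end{equation}
where $C$ does not depend on $\tau$. We also use the following form of
the standard local asymptotic power bound.

\begin{lemma}\label{lem:lan}
Let the $V^{(j)}$ be independent and identically distributed. Let
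$a_p,a,b$ be square-integrable functions with mean zero, and let
$a_p\to a$ in $L^2$. Put
\[
 L_p=\prod_{j\le p}\{1+a_p(V^{(j)})/\sqrt p\},\qquad
 L_p'=\prod_{j\le p}\{1+b(V^{(j)})/\sqrt p\}.
\]
The factors need not be positive. If tests $\varphi_p$ satisfy
$\limsup\E\varphi_pL_p'\le\alpha$, then
$\limsup\E\varphi_pL_p\le\Phi(\|a-b\|-z_\alpha)$.
\end{lemma}

\begin{proof}
The largest of the terms $|a_p(V^{(j)})|/\sqrt p$ and
$|b(V^{(j)})|/\sqrt p$ tends to zero in probability. Expanding the
logarithms gives
\[
 (L_p,L_p')\Rightarrow(L,L')=(e^{A-\|a\|^2/2},e^{B-\|b\|^2/2}),
\]
where $(A,B)$ is centred Gaussian with the covariance of $(a,b)$. Both
products have bounded second moments. For $c\ge0$ we have
$\E\varphi_pL_p\le c\E\varphi_pL_p'+\E(L_p-cL_p')_+$. By uniform
integrability, the upper limit is at most $c\alpha+\E(L-cL')_+$.
The infimum over $c$ is the Neyman--Pearson power for two Gaussian
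shifts at distance $\|a-b\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $G_p$ be the empirical distribution of the array. Put
$\widehat a=\E_{G_p}(S\widehat\psi)$ and
$\widehat v=\E_{G_p}\widehat\psi^{\,2}$, with $\widehat\psi$ held fixed.

\emph{Step 1: the pilot finds an efficient score.}
The pilot averages involve $O(1/\varepsilon)$ functions, each bounded by
$C\varepsilon^{-2}$. By \eqref{eq:expand}, the signal changes their
means by $O(\varepsilon^{-2}p^{-1/2})$. By Chebyshev's inequality, all
these averages are within $O_P(p^{-1/5})$ of their null expectations
under $G_p$. Each $\psi_l$ eventually belongs to $\D_p$. Its criterion in
\eqref{eq:e} under $G_p$ converges to that under $G$, since $\E_\tau$ of
a bounded function is bounded and continuous in $\tau$. Hence
\[
 2\widehat a-\widehat v\ge e(G)-o_P(1),\qquad
 \widehat\sigma^2=\widehat v+\varepsilon+O_P(p^{-1/5}).
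\]
Now $\widehat a^{\,2}\le\widehat v$ and $e(G)>0$. With probability tending
to one, it follows that $\widehat a>0$ and
$e(G)^2/16\le\widehat v\le4$. Since
$\widehat a^{\,2}/\widehat v\ge2\widehat a-\widehat v$, we obtain
\begin{equation}\label{eq:drift}
 \widehat a/\widehat\sigma\ge\sqrt{e(G)}-o_P(1).
\end{equation}

\emph{Step 2: the sum is asymptotically normal.}
Given the pilot, the $\Delta_j$ are independent and bounded by $d$.
Removing the pilot coordinates changes the relevant averages by
$O(\varepsilon^{-2}m/p)$. Thus \eqref{eq:expand} gives, for conditional
moments,
\[
 \E W_{p'}=h\widehat a/\widehat\sigma+o_P(1),\qquad
 \sum_j(\E\Delta_j)^2=o(1),\qquad
 \E s_{p'}=\frac{\widehat v}{\widehat v+\varepsilon}+o_P(\varepsilon).
\]
Also $\operatorname{Var}s_{p'}\le d^2\E s_{p'}=o_P(\varepsilon^2)$.
Therefore $s_{p'}\to1$ in probability and $\Pr(s_{p'}\le1)\to1$.
Lyapunov's theorem gives
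$W_{p'}-h\widehat a/\widehat\sigma\Rightarrow N(0,1)$, conditionally on
the pilot.

\emph{Step 3: the martingale follows the Gaussian test.}
Work on the event $s_{p'}\le1$. The function $u$ satisfies
$\partial_su+\frac12\partial_x^2u=0$, and
$|\partial_s^i\partial_x^lu|\le C\varepsilon^{-i-l/2}$ for the derivatives
needed here. Since $s_j-s_{j-1}=\Delta_j^2$, Taylor's formula gives
\[
 |u(s_j,W_j)-u(s_{j-1},W_{j-1})-\partial_xu(s_{j-1},W_{j-1})\Delta_j|
 \le C\varepsilon^{-2}|\Delta_j|^3 .
\]
These errors sum to at most $C\varepsilon^{-2}d=o(\varepsilon)$. Until
some $c_j$ is set to zero, we therefore have
\begin{equation}\label{eq:track}
 M_j=\varepsilon\alpha+(1-\varepsilon)u(s_j,W_j)+o(\varepsilon),
\end{equation}
with a deterministic error bound. For large $p$, this keeps $M_j$ at
distance at least $\varepsilon\min(\alpha,1-\alpha)/2$ from $0$ and $1$.
Also $d\,\partial_xu\le d\varepsilon^{-1/2}=o(\varepsilon)$. By induction,
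no $c_j$ is set to zero and \eqref{eq:track} holds at $j=p'$. Step~2 now
gives $M_{p'}-\mathbf 1\{W_{p'}>z_\alpha\}\to0$ in probability. The
assertion follows from Step~2 and \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $0<\eta<1$, put $G_\eta=(1-\eta)G+\eta H$. Under the alternative,
draw the variance vectors independently from $G_\eta$. Under the null,
draw them independently from $(1+hq/\sqrt p)\,dG_\eta$, where $q(\tau)$
is bounded with mean zero. For large $p$ this is a probability
distribution on $K$. Apply Lemma~\ref{lem:lan} under $f_{G_\eta}$, with
$a=h\E(S\mid V)$ and $b=h\E(q\mid V)$, and then optimize over $q$.
The upper limit of the average power is at most
\begin{equation}\label{eq:resid}
 \Phi(h\|\psi\|_{G_\eta}-z_\alpha),
\end{equation}
where $\psi$ is the residual of $\E(S\mid V)$ after projection on the
closure of the functions $\E(q\mid V)$.

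This residual has mean zero and is orthogonal to every such $q$. Hence
$\E_\tau\psi=0$ for $G_\eta$-almost every $\tau$. Also
$\E_H\psi^2<\infty$. Theorem~\ref{thm:density} places $\psi$ in the
closure of $\D$ in $L^2(f_G)$, so
$\E_G(S\psi)\le\sqrt{e(G)}\|\psi\|_G$. It follows that
\begin{align*}
 \|\psi\|_{G_\eta}^2=\E_{G_\eta}(S\psi)
 &\le(1-\eta)\sqrt{e(G)}\,\|\psi\|_G+\eta\|\psi\|_H\\
 &\le\{\sqrt{e(G)}+\sqrt\eta\}\|\psi\|_{G_\eta}.
\end{align*}
Thus \eqref{eq:resid} is at most
$\Phi[h\{\sqrt{e(G)}+\sqrt\eta\}-z_\alpha]$. The empirical distribution
of the sampled variances converges to $G_\eta$ in probability. For large
$p$, some realization therefore has empirical distribution within $\eta$
of $G_\eta$ in the bounded Lipschitz metric, and power at most this
bound plus $\eta$. Letting $\eta\to0$ sufficiently slowly with $p$ gives
the required array.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
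Work under $f_G$. Let $\psi^*$ be the projection of $\E(S\mid V)$ on the
closure of $\D$, and put $b=h\{\E(S\mid V)-\psi^*\}$. Then $b$ has mean
zero. By Theorem~\ref{thm:density}, it is orthogonal to every bounded
unbiased function.

A similar test has integral $\alpha$ against every product of null
densities $f_\tau$. We replace these factors one at a time by
$(1+b/\sqrt p)f_G$, and show that the integral stays equal to $\alpha$.
Integrating out all other coordinates leaves a bounded function of the
coordinate being replaced. By induction, this function has mean
$\alpha$ under every $f_\tau$. It is therefore $\alpha$ plus a bounded
unbiased function, and its integral against the new factor is $\alpha$.
After $p$ steps, $\E\varphi_pL_p'=\alpha$. Apply Lemma~\ref{lem:lan} with
$a=h\E(S\mid V)$, for which $\|a-b\|=h\sqrt{e(G)}$.
\end{proof}

\section{Proof of the benchmark formulas}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
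\emph{The paired experiment.}
Put $N=k+1$, $R=V_0+k\widetilde V$ and $B=V_0/R$. Under the null,
$R/\tau_0\sim\chi_N^2$. The variable $B\sim\operatorname{Beta}(1/2,k/2)$
is independent of $(R,\tau_0)$, with mean $1/N$ and variance
$2k/\{N^2(N+2)\}$. For $r=1$, the operator $P(\partial)$ differentiates
along the level sets of $R$. Hence $\E(\psi\mid R)=0$ for all
$\psi\in\D$. Define
\[
 \psi^\circ=\E(R/\tau_0\mid R)\,(B-1/N)/\sqrt2 .
\]
This function is unbiased and bounded by $CR$, so it lies in the closure
of $\D$. The difference $\E(S\mid R,B)-\psi^\circ$ is a function of $R$.
Thus $\psi^\circ$ is the projection of $S$, and
$e^\circ(G)=\E(\psi^\circ)^2$.

If $f$ is the density of $\log R$, differentiating the mixture gives
$2f'/f=N-\E(R/\tau_0\mid R)$. This score has mean zero, so
$\E\{\E(R/\tau_0\mid R)^2\}=N^2+4J(G)$. The formula in \eqref{eq:chain}
follows, and $J(G)>0$ because $f$ is not constant. At a point mass the
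last expectation is $N(N+2)$, which gives $e^\circ=k/(k+1)$.

Tests based on the $T_j$ see only $B_j=T_j^2/(k+T_j^2)$ and uninformative
signs. Their score is $\E(S\mid B)=(NB-1)/\sqrt2$, with variance
$k/(k+3)$. Lemma~\ref{lem:lan} with $b=0$ bounds their efficiency by
this value. By \eqref{eq:expand} and the central limit theorem,
$\sum_jB_j$ attains it.

\emph{Pairing loses information.}
Let $\overline\psi=\E(\psi^\circ\mid V_0,V_1,V_2)$. This conditional
expectation averages over uniform residual directions and does not
depend on $\tau$. It is unbiased, has linear growth, and satisfies
$\E_G(S\overline\psi)=e^\circ(G)$. Changing the signs of the residuals of
group~2 preserves the null law and $(V_0,V_1,V_2)$, but changes
$\widetilde V$ almost surely. With positive probability $V_0$ lies
between the two values of $\widetilde V$. On that event $\psi^\circ$
changes sign, since it has the sign of $V_0-\widetilde V$. Hence
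$\psi^\circ$ is not a function of $(V_0,V_1,V_2)$, and
$\E_G\overline\psi^{\,2}<e^\circ(G)$. Theorem~\ref{thm:density} gives
$e(G)\ge2e^\circ(G)-\E_G\overline\psi^{\,2}>e^\circ(G)$.

\emph{The upper bound.}
Put $Y_i=V_i-\tau_i$, $\nu_i=2\tau_i^2/k_i$ and
$\nu=\nu_0+\nu_1+\nu_2$, so that $S=Y_0/\sqrt{\nu_0}$. For $\psi\in\D$,
differentiating $\E_\tau\psi=0$ in $\tau_i$ gives
$\E_\tau(\psi Y_i)/\nu_i=-\E_\tau(\psi Y_0)/\nu_0$ for $i=1,2$. Therefore
\[
 \E_\tau(S\psi)=\frac{\sqrt{\nu_0}}{\nu}\E_\tau\{\psi(Y_0-Y_1-Y_2)\}
 \le\Big(\frac{\nu_0}{\nu}\E_\tau\psi^2\Big)^{1/2}.
\]
It follows that $2\E_\tau(S\psi)-\E_\tau\psi^2\le\nu_0/\nu$. Integrating
over $G$ proves the last inequality in \eqref{eq:chain}. At a point
mass, $\psi=\sqrt{\nu_0}(V_0-V_1-V_2)/\nu$ gives equality and lies in the
closure of $\D$.
\end{proof}

\section{Proofs for unknown signal allocation}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
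Suppose $k=k_1$, and let $\varphi$ have level $\alpha$ and worst power
$\beta$. Set every $\tau_{2j}$ equal to $\eta$ and integrate $\varphi$
over the $V_{2j}$. This gives a test $\varphi_\eta$ based on
$(D_j,V_{1j})_{j\le p}$. As $\eta\to0$, with $\theta$ and the
$\tau_{1j}$ fixed, the density of these variables converges in $L^1$ to
that of the paired experiment. A weak-star limit point of the
$\varphi_\eta$ is therefore a paired test with level $\alpha$ and worst
power at least $\beta$.

The paired problem is invariant under the commutative group
$(0,\infty)^p$ of coordinate rescalings. The Hunt--Stein theorem
\citep[Theorem~8.5.1]{lehmann2005} gives an almost invariant test whose
power lies, at each parameter, between the infimum and supremum of the
original power on its orbit. For this group, that test agrees almost
everywhere with a function of the maximal invariant $(T_1,\dots,T_p)$.
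\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By Proposition~\ref{prop:reduce}, we may work with
$T_j=(\theta_j+Z_j)/\sqrt{U_j}$, where $Z_j\sim N(0,1)$ and
$U_j\sim\chi_k^2/k$ are all independent. We use the classical limit
theorems for sums with regularly varying tails
\citep[Chapters VII and XVII]{feller1971}.

\emph{Step 1: null limits.}
For $k\ge4$, put $Y_j=(k-2)T_j^2/k-1$. Under the null, $Y_j$ has mean
zero. For $k\ge5$ its variance is $2(k-1)/(k-4)$. For $k=4$ we have
$\Pr(Y_j>y)\sim\frac32y^{-2}$, and so
$\E(Y_j^2;|Y_j|\le y)\sim3\log y$. In both cases,
\begin{equation}\label{eq:null}
 \frac1{b_p}\sum_jY_j\Rightarrow N(0,1),\qquad
 \frac1{b_p^2}\sum_jY_j^2\to1,\qquad
 \frac1{b_p}\max_j|Y_j|\to0,
\end{equation}
the last two limits being in probability. For $k\le3$, the tail of
$T_j^2$ is asymptotic to a multiple of $y^{-k/2}$. There are then
constants $m_p$ such that $(\sum_jT_j^2-m_p)/b_p$ converges to a stable law.

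\emph{Step 2: attainment.}
The tests below are increasing in each $|T_j|$, and $|T_j|$ increases
stochastically with $|\theta_j|$. It suffices to take an arbitrary
sequence with $\|\theta\|^2$ equal to the stated separation $\Lambda$.
Put $A=\sum_j\theta_j^2/U_j$. Given the $U_j$, the sum
$\sum_j\theta_jZ_j/U_j$ is centred normal with variance at most
$A\max_jU_j^{-1}$. Since $\max_jU_j^{-1}=O_P(p^{2/k})$,
\begin{equation}\label{eq:shift}
 \sum_jT_j^2=\sum_jZ_j^2/U_j+A+O_P(p^{1/k}\sqrt A).
\end{equation}

For $k\le3$, reject when $\sum_jT_j^2$ exceeds its upper null
$\alpha$-quantile, which is $m_p+O(b_p)$. Cauchy--Schwarz gives
$A\ge\Lambda^2/\sum_j\theta_j^2U_j$, and the denominator has mean
$\Lambda$. If $\Lambda/b_p\to\infty$, then $A/b_p\to\infty$ in
probability. By \eqref{eq:shift}, the power tends to one.

For $k\ge4$, use \eqref{eq:null} to choose $y_p\to\infty$ with
$y_p=o(b_p)$ and $\alpha_p=\Pr_0(\max_jY_j>y_p)\to0$. Reject if
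$\max_jY_j>y_p$, or if $\sum_jY_j$ exceeds its upper null
$(\alpha-\alpha_p)$-quantile. This test has level $\alpha$ once
$\alpha_p<\alpha$. Let $\Lambda=hb_p$. Along a subsequence on which
$\max_j\theta_j^2/y_p\to\infty$, the first rule has power tending to one.
Along a subsequence on which this ratio is bounded,
$\max_j\theta_j^2/\Lambda\to0$. The weighted law of large numbers then
gives $A/\Lambda\to\E U_1^{-1}=k/(k-2)$ in probability. Since
$p^{2/k}=o(b_p)$, \eqref{eq:null} and \eqref{eq:shift} give
$\sum_jY_j/b_p\Rightarrow N(h,1)$. In either case the lower limit of the
power is at least $\Phi(h-z_\alpha)$.

\emph{Step 3: a linear likelihood ratio.}
Let $\theta\sim N(0,x/(1-x))$ in one coordinate, where $0<x<1$. Then $T$
is a central $t_k$ variable multiplied by $(1-x)^{-1/2}$. With
$B=T^2/(k+T^2)$, its density ratio to the null is
\[
 g_x=(1-x)^{1/2}(1-xB)^{-(k+1)/2}\le(1-x)^{-k/2}.
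\]
For $k\ge4$, draw $x$ with density $\frac{k-2}2(1-x)^{k/2-2}$, and call
the resulting law of $\theta$ the active law. The substitution
$y=(1-x)/(1-xB)$ gives
\begin{equation}\label{eq:linear}
 \E_xg_x=\frac{k-2}{2(1-B)}\int_0^1y^{(k-3)/2}\,dy
 =\frac{k-2}{k-1}\Big(1+\frac{T^2}k\Big)=1+\frac Y{k-1}.
\end{equation}

\emph{Step 4: the converse for $k\ge4$.}
Fix $h'>h$. Independently for each $j$, draw $\theta_j$ from the active
law with probability $(k-1)h'/b_p$, and set it to zero otherwise. By
\eqref{eq:linear}, the likelihood ratio is
$L_p=\prod_j(1+h'Y_j/b_p)$. By \eqref{eq:null},
$\log L_p\Rightarrow N(-h'^2/2,h'^2)$ under the null. The limit of $L_p$
has mean one, so $L_p$ is uniformly integrable. As in
Lemma~\ref{lem:lan}, the average power of any level-$\alpha$ test is at
most $\Phi(h'-z_\alpha)+o(1)$.

The number $n_*$ of active coordinates satisfies
$n_*\sim(k-1)h'p/b_p\to\infty$ in probability. For $k\ge5$, the active
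law has $\E\theta^2=2/(k-4)$. Hence
$\|\theta\|^2\sim2n_*/(k-4)\sim h'b_p$. For $k=4$, the variable $x$ is
uniform and $\Pr(\theta^2>y)\sim1/y$. Hence
$\|\theta\|^2\sim n_*\log n_*\sim\frac32h'p\log p/b_p=h'b_p$.
In both cases the prior probability of $\|\theta\|^2\ge hb_p$ tends to
one. Thus $\limsup\beta_p^*(hb_p)\le\Phi(h'-z_\alpha)$, and we let
$h'\downarrow h$.

\emph{Step 5: the converse for $k\le3$.}
Suppose $\Lambda_p=o(p^{2/k})$. Choose $\omega_p$ with
$\Lambda_p=o(\omega_p)$ and $\omega_p=o(p^{2/k})$. Give one uniformly
chosen coordinate a $N(0,\omega_p)$ signal, so that
$\Pr(\|\theta\|^2\ge\Lambda_p)\to1$. With $x=\omega_p/(1+\omega_p)$, the
likelihood ratio is the average of $g_x$ over the $p$ coordinates. Its
null variance is at most $\sup g_x/p\le(1+\omega_p)^{k/2}/p\to0$.
Hence $\limsup\beta_p^*(\Lambda_p)\le\alpha$, and the constant test
attains $\alpha$.
\end{proof}

\end{document}
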